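# Wake-Preserving Maneuvers of Fixed-Wing UAVs in Close Formation: An Exact Criterion in the High-Speed Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which maneuvers a large V formation can fly while every UAV stays on the banked wake of its predecessor. The UAVs are point masses in coordinated flight with limited load and bank. They start from level flight, and their wakes are frozen in the air. In the high-speed (cross-flow) model, with $2n+1$ UAVs on a fixed span, the answer is a single inequality for the leader. It bounds the rate of change of the ratio of roll rate to load. If it holds, a deformable virtual structure, given in closed form, has wake error $O(1/n)$, and its leading constant is optimal among all trajectories. If it fails, the error is at least of order $n^{-1/2}$, and it stays bounded away from zero under any fixed roll-rate limit. The fastest roll allowed by the inequality is found exactly. For level turns at constant speed $V$, the impossibility result and, for smooth bank histories, the construction extend to the three-dimensional model up to terms of order $1/V$.

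## I. Introduction

The energy saving of close formation flight depends on accurate placement of each UAV in the upwash of its predecessor. Zhang and Liu [1], relying on the aerodynamic analysis in [2], ask for an accuracy of a tenth of a wing span. They generate references for many UAVs from a rigid, horizontal virtual structure and track them with a robust cooperative controller. However, a fixed-wing UAV turns by banking, and its wake banks with it. In a level turn at $30^\circ$ of bank, the best position for a follower lies about half a span above or below the horizontal structure. It is therefore natural to ask which maneuvers a large formation can fly without leaving its own wakes, and what should replace the rigid structure.

Several kinds of formation reference are available. Rigid virtual structures go back to Lewis and Tan [3]. Curvilinear offsets let a formation bend along a planar path [4], [5], and shared affine maps let it change shape in space [6]. These methods do not tie the shape to the bank angles. In [7], a follower's position is fixed in the banked wind frame of its leader, and the design is carried out for two aircraft. Repeating this rule along a chain is problematic, because bank is determined by acceleration, so each new reference involves two more derivatives of the leader's path. Long chains with delayed wakes are studied in [8], where the subject is string stability near straight flight. None of these works characterizes the maneuvers that are compatible with the wakes.

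The present paper gives such a characterization for the high-speed limit of the point-mass model in [1], with frozen wakes and a level start. Suppose that the leader has bank angle $\mu$ and lift per unit mass $\ell$. Let the semi-span be $S$, and let every UAV keep its lift per unit mass in $[\ell_1,\ell_2]$. The criterion is
$$
S\left|\frac{d}{dt}\frac{\dot\mu}{\ell}\right|\le \min\left\{1-\frac{\ell}{\ell_2},\ \frac{\ell}{\ell_1}-1\right\}.
$$
There are three contributions.

1. Under the criterion, closed-form references are constructed for any number of UAVs on the given span, with asymptotically optimal wake error.
2. The criterion is necessary for wake error $o(n^{-1/2})$. Under a fixed roll-rate limit, it is necessary for the error to tend to zero at all. In both cases the formation must converge to the proposed references, whatever the controller.
3. The minimum roll time under the criterion is computed. For level turns, the construction (with smooth bank) and the necessity are extended to three dimensions up to $O(1/V)$.

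The construction is an analogue, in a freely falling frame, of the rectifying developable of a space curve. The ratio $\dot\mu/\ell$ plays the role that torsion over curvature plays for inextensible ribbons [9], [10]. The converse is related to developability theorems for flat surfaces [11], [12], but it concerns discrete, approximate solutions with no uniform curvature bound. Its proof borrows the ideas of compensated compactness [13] and of quadratic mollification estimates [14], [15]. No theorem from these works is used.

Sections II and III give the model and the problem. Section IV constructs the references, and Section V proves the converse. Section VI treats three-dimensional turns. An example and conclusions follow in Sections VII and VIII.

## II. Preliminaries

Let $\hat{\mathbf x},\hat{\mathbf y},\hat{\mathbf z}$ point forward, left and up. The nominal point-mass model of [1], with zero sideslip and side force, can be written as
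$$
\ddot{\mathbf p}+g\hat{\mathbf z}=a\,\mathbf e_1+\ell\,\mathbf e_3. \tag{1}
$$
Here $\mathbf e_1=\dot{\mathbf p}/|\dot{\mathbf p}|$, the unit vector $\mathbf e_2\perp\mathbf e_1$ points along the left wing, and $\mathbf e_3=\mathbf e_1\times\mathbf e_2$. The scalar $a$ is thrust minus drag per unit mass. The lift per unit mass $\ell>0$ is called the *load*. The bank angle $\mu$ is defined by $\mathbf e_2=\cos\mu\,\mathbf h+\sin\mu\,\mathbf e_1\times\mathbf h$, where $\mathbf h$ is the unit vector along $\hat{\mathbf z}\times\mathbf e_1$.

Identify the cross-flow plane with $\mathbb C$ through $w=y+iz$. Suppose that $a$ and $\ell$ are bounded and that $|\mathbf e_1-\hat{\mathbf x}|\le\nu$ with $\nu$ small. Then $\mathbf e_2$ projects to $e^{i\mu}+O(\nu)$, and up to $O(\nu)$ equation (1) projects to
$$
\ddot w+ig=i\ell e^{i\mu}. \tag{2}
$$
For a UAV that starts with velocity $V\hat{\mathbf x}$, one has $\nu=O(1/V)$ on bounded time intervals. Thus (2) is the high-speed limit of (1). It is called the *cross-flow model*.

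All trajectories have locally Lipschitz velocities, and relations involving accelerations hold almost everywhere. Physical units are fixed throughout.

**Lemma 1.** *Let $d:\mathbb R\to\mathbb C$ have a locally Lipschitz derivative. Let $J$ be a bounded interval and $J^+$ its unit neighborhood. Then*
$$
\int_J|\dot d|^2dt\le C_J\operatorname*{ess\,sup}_{J^+}\Big(\big||d|^2-1\big|+\big|\operatorname{Re}(\bar d\,\ddot d)\big|\Big).
$$

*Proof.* One has $|\dot d|^2=\frac12\frac{d^2}{dt^2}(|d|^2-1)-\operatorname{Re}(\bar d\,\ddot d)$. Multiply by a smooth nonnegative cutoff that equals one on $J$ and is supported in $J^+$. Then integrate the first term by parts twice. ∎

## III. Problem formulation

Consider UAVs $k=-n,\dots,n$, with leader $0$. The predecessor of a follower is its neighbor toward the leader. Let $b$ be the optimal lateral spacing, which is about one wing span, and let $S=nb$ be the semi-span.

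**Assumption 1.** A wake stays where it was shed and keeps the orientation of the wing that shed it. Each follower trails its predecessor by a fixed time $\tau$. Wake-induced forces are left to the tracking controller, as in [1], and are omitted from the reference model.

**Assumption 2.** There are constants $0<\ell_1<g<\ell_2$ and $0<\bar\mu<\pi/2$ such that every UAV satisfies
$$
\ell_1\le\ell_k\le\ell_2,\qquad|\mu_k|\le\bar\mu. \tag{3}
$$

Remove the delays by setting $\mathbf q_k(t)=\mathbf p_k(t+|k|\tau)$, and shift all other variables of UAV $k$ in the same way. The formation starts as a level V, so $\mathbf q_k=(Vt,kb,0)$ for $t\le0$. Two neighbors are ideally placed when the chord $\mathbf d_k=(\mathbf q_{k+1}-\mathbf q_k)/b$ equals both of their wing vectors. The *wake error* is therefore defined as
$$
\varepsilon=\max_{-n\le k<n}\operatorname*{ess\,sup}_t\ \max\big\{|\mathbf d_k-\mathbf e_{2,k}|,\ |\mathbf d_k-\mathbf e_{2,k+1}|\big\}. \tag{4}
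$$
One term is the follower's distance from its slot, in units of $b$. The other requires its wing to be aligned with the wake. Until Section VI, the cross-flow versions of these objects are used.

**Definition 1.** A *maneuver* is a solution $(w_0,\ell,\mu)$ of (2) on $\mathbb R$ that obeys (3) and has $w_0=0$ for $t\le0$. A *formation led by $w_0$* consists of $w_0$ and solutions $(w_k,\ell_k,\mu_k)$, $0<|k|\le n$, of (2) and (3), with $w_k=kb$ for $t\le0$. Its wake error is (4), with $d_k=(w_{k+1}-w_k)/b$ and $e^{i\mu_k}$ in place of $\mathbf d_k$ and $\mathbf e_{2,k}$. Its *roll rate* $P\in[0,\infty]$ is the largest Lipschitz constant of the $\mu_k$.

No information constraint is imposed, so the followers may know the whole maneuver in advance.

Large formations are studied by fixing $S$ and $w_0$ and letting $n\to\infty$. The scaling $w(t)\mapsto c^2w(t/c)$, $b\mapsto c^2b$ preserves the limits (3) and the wake error. Hence this is equivalent to fixing $b$ and slowing the maneuver by the factor $\sqrt n$. Roll rates are always measured in the first normalization.

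**Definition 2.** A maneuver is *admissible* if $\mu$ is locally absolutely continuous (after a change on a null set) and $\dot\mu=u\ell$ for a Lipschitz function $u$ with
$$
S|\dot u|\le\min\left\{1-\frac{\ell}{\ell_2},\ \frac{\ell}{\ell_1}-1\right\}. \tag{5}
$$
Condition (5) is equivalent to
$$
\frac{\ell}{\ell_2}\le1-\sigma\dot u\le\frac{\ell}{\ell_1}\qquad\text{for all }|\sigma|\le S. \tag{6}
$$
For an admissible maneuver, put
$$
\kappa=\operatorname*{ess\,sup}_t\frac{\dot\mu^2}{\ell\,(1-S|\dot u|)},\qquad\Delta\mu=\sup\mu-\inf\mu. \tag{7}
$$

## IV. Wake-preserving motion planning

Let $w_0$ be admissible. By (6), for every spanwise station $\sigma\in[-S,S]$ and every $t$, the equation
$$
t=\theta-\sigma u(\theta) \tag{8}
$$
has a unique solution $\theta=\theta(\sigma,t)$. The proposed virtual structure is
$$
w(\sigma,t)=w_0(\theta)+(t-\theta)\dot w_0(\theta)-\frac{ig}{2}(t-\theta)^2+\sigma e^{i\mu(\theta)}. \tag{9}
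$$
It extends the leader's wing at time $\theta$ by the distance $\sigma$. That point is then moved ballistically to time $t$, starting with the leader's velocity.

**Theorem 1.** *For an admissible maneuver, (9) satisfies*
$$
w_\sigma=e^{i\mu(\theta)},\qquad w_{tt}+ig=i\,\frac{\ell(\theta)}{1-\sigma\dot u(\theta)}\,e^{i\mu(\theta)}. \tag{10}
$$
*For every $n\ge1$, the trajectories $w_k=w(kb,\cdot)$ are a formation led by $w_0$. Its roll rate is bounded independently of $n$, and*
$$
\varepsilon\le\frac{\kappa S}{2n}\le\Big(\frac{\ell_2}{\ell_1}-1\Big)\frac{\Delta\mu}{4n}. \tag{11}
$$

*Proof.* Use the impulse $M=\int_0^t\ell\,dt$ as a variable, and denote $d/dM$ by a prime. Then $\mu'=u$, and (5) becomes
$$
\frac1{\ell_2}+S|u'|\le\frac1\ell\le\frac1{\ell_1}-S|u'|,\qquad\text{so}\qquad|u'|\le\beta:=\frac{\ell_2-\ell_1}{2S\ell_1\ell_2}. \tag{12}
$$
If $|u(M_0)|=u_0$, then $\mu$ changes by at least $u_0^2/\beta$ over the interval $|M-M_0|\le u_0/\beta$. Hence $u^2\le\beta\Delta\mu$. Together with (6), this shows that $(\sigma,\theta)\mapsto(\sigma,t)$ is bi-Lipschitz, with
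$$
\theta_t=\frac1{1-\sigma\dot u(\theta)},\qquad\theta_\sigma=u(\theta)\,\theta_t.
$$

Put $W_0=w_0+igt^2/2$ and $W=w+igt^2/2$. Then $W(\sigma,t)=G(\sigma,t,\theta(\sigma,t))$, where
$$
G=W_0(\theta)+(t-\theta)\dot W_0(\theta)+\sigma e^{i\mu(\theta)},\qquad G_\theta=i\ell e^{i\mu}\,\big(t-\theta+\sigma u(\theta)\big).
$$
The last factor is Lipschitz in $\theta$ and vanishes at $\theta(\sigma,t)$. Moving $\theta$ a distance $r$ from this value therefore changes $G$ by $O(r^2)$. Since $\theta(\sigma,t)$ is Lipschitz, $W$ can be differentiated with $\theta$ held fixed. This gives $W_\sigma=e^{i\mu(\theta)}$ and $W_t=\dot W_0(\theta)$. One more differentiation in $t$ gives (10).

By (6) and (10), every station obeys (3). Its roll rate is $|u\ell\theta_t|\le\ell_2\sqrt{\beta\Delta\mu}$. For $t\le0$ one has $u(t)=0$, so $\theta=t$ and $w=\sigma$.

The local bank angle $\varphi(\sigma,t)=\mu(\theta(\sigma,t))$ is Lipschitz and satisfies
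$$
\varphi_\sigma=\frac{u^2\ell}{1-\sigma\dot u}\ge0,\qquad\operatorname*{ess\,sup}\varphi_\sigma=\kappa\le\ell_2\beta\Delta\mu. \tag{13}
$$
The chord $d_k$ is the mean of $e^{i\varphi}$ over $[kb,(k+1)b]$. It thus differs from the value at either endpoint by at most $\kappa b/2$. With (13), this proves (11). ∎

**Remark 1.** Each UAV repeats the leader's bank history on its own clock. The field $v=u(\theta(\sigma,t))$ solves the inviscid Burgers equation $v_\sigma=vv_t$, in which the span is the evolution variable. A shock would require infinite load. By (13), the formation curls toward its lift whenever it rolls, in either direction.

**Remark 2.** The references have bounded accelerations, as a tracking law of the kind in [1] requires. They use the same few derivatives of the leader's path for every $k$. UAV $k$ flies $w_k(t)$ at the real time $t+|k|\tau$, while $\theta=t+kbu(\theta)$. No preview is therefore needed if $b|u|\le\tau$.

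## V. Rigidity analysis

The next theorem shows that (9) is the only possible limit of sufficiently accurate formations. Small errors in the dynamics are allowed, so that it also applies to projections of three-dimensional flight.

**Theorem 2.** *Let $w_0$ be a maneuver. For $j=1,2,\dots$, let $n_j\ge1$, $b_j=S/n_j$ and $\delta_j>0$. Let $(w_k^j,\ell_k^j,\mu_k^j)$, $|k|\le n_j$, obey (3), have roll rate $P_j$, and satisfy $w_k^j=kb_j$ for $t\le0$. Suppose that $w_0^j\to w_0$ locally uniformly. Suppose also that on every bounded time interval, uniformly in $k$ as $j\to\infty$,*
$$
\ddot w_k^j+ig=i\ell_k^je^{i\mu_k^j}+O(\delta_j),\qquad d_k^j=e^{i\mu_k^j}+O(\delta_j),\qquad d_k^j=e^{i\mu_{k+1}^j}+O(\delta_j). \tag{14}
$$
*If*
$$
\delta_j\min\{\sqrt{n_j},\ 1+P_j^2\}\to0, \tag{15}
$$
*then $w_0$ is admissible, and the piecewise linear spanwise interpolants of the $w_k^j$ converge locally uniformly to (9).*

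*Proof.* Estimates are made on bounded time intervals for large $j$. Constants may depend on the interval. Note that (15) implies $\delta_j\to0$.

*Step 1: Compactness.* Let $W^j(\sigma,t)$ interpolate the values $w_k^j(t)+igt^2/2$ linearly between the stations $\sigma=kb_j$. Let $\lambda^j$ interpolate the loads in the same way. Put $A^j=W^j_\sigma$, $U^j=W^j_t$ and $B^j=W^j_{tt}$. On the $k$-th cell $A^j=d_k^j$, so (14) gives
$$
|A^j|=1+O(\delta_j),\qquad B^j=i\lambda^jA^j+O(\delta_j),\qquad\ell_1\le\lambda^j\le\ell_2. \tag{16}
$$
Comparing $U^j$ with a difference quotient of $W^j$ yields
$$
|U^j(\sigma,t)-U^j(\sigma',t)|\le C\big(h+|\sigma-\sigma'|/h\big),\qquad0<h\le1.
$$
The $U^j$ are also uniformly Lipschitz in $t$, so they are equicontinuous. Along a subsequence, $W^j\to W$ and $U^j\to U=W_t$ locally uniformly. We may also assume that $A^j,B^j,\lambda^j$ converge weak-$*$ on bounded sets to $A=W_\sigma$, $B=U_t$ and $\lambda$.

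The limit satisfies $|A|\le1$ and $\operatorname{Re}A\ge\cos\bar\mu$. For every $\sigma$, the derivative of $U(\sigma,\cdot)$ lies in the convex hull $K$ of the values $i\ell e^{i\mu}$ allowed by (3). Hence $\zeta=\operatorname{Im}U$ is an increasing bi-Lipschitz function of $t$. Denote its inverse by $T(\sigma,m)$. The map $(\sigma,t)\mapsto(\sigma,\zeta)$ is a homeomorphism. By Fubini's theorem, it and its inverse preserve null sets.

*Step 2: The lift stays normal to the span.* Since $A^j_t=U^j_\sigma$,
$$
\operatorname{Re}(\overline{A^j}B^j)=\partial_t\operatorname{Re}(\overline{A^j}U^j)-\tfrac12\partial_\sigma|U^j|^2.
$$
The left side is $O(\delta_j)$ by (16). Because $U^j$ converges uniformly, the right side converges in distributions to the same expression in $A$ and $U$. Mollifying $W$ in both variables shows that this expression equals $\operatorname{Re}(\bar AB)$. Therefore $\operatorname{Re}(\bar AB)=0$ almost everywhere.

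*Step 3: All stations trace the same velocity curve.* Put $p_j^2=1+\min\{n_j\delta_j,P_j^2\}$. Then $p_j^2\delta_j\to0$ by (15). For a bounded interval $J$, every $\sigma$ and $|h|\le1$, we claim that
$$
\int_J|A^j(\sigma,t+h)-A^j(\sigma,t)|^2dt\le C(p_j^2h^2+\delta_j). \tag{17}
$$
Indeed, $b_j\ddot d_k^j=(\ddot w_{k+1}^j+ig)-(\ddot w_k^j+ig)$. By (14), both terms are orthogonal to $d_k^j$ up to $O(\delta_j)$. Lemma 1 then bounds the integral by $Cn_j\delta_jh^2$. Also by (14), the integrand is at most $(P_j|h|+C\delta_j)^2$. The smaller of the two bounds gives (17).

Now take $h=\sqrt{\delta_j}/p_j$. Let $\chi_h$ be a standard nonnegative mollifier in time, supported in $[-h,h]$. Then $\tilde U=\chi_h*U^j=\tilde\eta+i\tilde\zeta$ converges locally uniformly to $U$. Since $\int\dot\chi_h=0$, its Jacobian $\mathcal J=\tilde\eta_\sigma\tilde\zeta_t-\tilde\eta_t\tilde\zeta_\sigma$ can be written as
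$$
\mathcal J=\iint\dot\chi_h(t-t')\,\chi_h(t-t'')\operatorname{Im}\Big[\overline{\big(A^j(t')-A^j(t'')\big)}\,B^j(t'')\Big]dt'dt'',
$$
where $\sigma$ is suppressed. By (16), the imaginary part in the integrand equals
$$
-\tfrac12\lambda^j(t'')\,|A^j(t')-A^j(t'')|^2+O(\delta_j).
$$
Only $|t'-t''|\le2h$ contributes. Hence (17) gives, uniformly in $\sigma$,
$$
\int_J|\mathcal J|\,dt\le\frac Ch\,(p_j^2h^2+\delta_j)=2Cp_j\sqrt{\delta_j}\to0.
$$

On $J$, the derivative $\tilde\zeta_t$ is bounded below by a positive constant. We may thus write $\tilde\eta=\tilde H(\sigma,\tilde\zeta)$, where $\tilde H$ is Lipschitz and $\tilde H_\sigma=\mathcal J/\tilde\zeta_t$. For a bounded interval $I$ and a sufficiently large $J$, the substitution $m=\tilde\zeta$ gives
$$
\int_I|\tilde H(\sigma,m)-\tilde H(0,m)|\,dm\le\int_{-S}^S\!\int_J|\mathcal J|\,dt\,d\sigma\to0.
$$
The functions $\tilde H$ converge locally uniformly to $\operatorname{Re}U(\sigma,T(\sigma,m))$. Consequently
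$$
\Gamma(m):=U(\sigma,T(\sigma,m))
$$
does not depend on $\sigma$.

Put $\theta(m)=T(0,m)$ and $\Phi(m)=\mu(\theta(m))$. At $\sigma=0$, equation (2) gives $\Gamma'=ie^{i\Phi}/\cos\Phi$. Thus $B=\Gamma'(\zeta)\zeta_t$ is a positive multiple of $ie^{i\Phi(\zeta)}$. By Step 2 and $\operatorname{Re}A>0$, the vector $A$ is almost everywhere a positive multiple of $e^{i\Phi(\zeta)}$.

*Step 4: Identification of the limit.* Define
$$
\Lambda(\sigma,m)=W(\sigma,T(\sigma,m))-T(\sigma,m)\,\Gamma(m).
$$
We claim that
$$
\Lambda_m=-T\,\Gamma',\qquad\Lambda_\sigma=A(\sigma,T(\sigma,m)). \tag{18}
$$
The first identity holds for every $\sigma$ and almost every $m$, by the chain rule.

For the second, let $L(v)=\operatorname{Im}v+c\operatorname{Re}v$ with $|c|\le\cot\bar\mu$, so that $L\ge0$ on $K$. The function $t\mapsto L(W(\sigma,t)-t\Gamma(m))$ is convex and is stationary at $T(\sigma,m)$. Therefore
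$$
L\Lambda(\sigma,m)=\min_tL\big(W(\sigma,t)-t\Gamma(m)\big).
$$
This minimum is Lipschitz in $\sigma$. At any $\sigma_0$ it is touched from above by the function obtained by fixing $t=T(\sigma_0,m)$. The two derivatives agree at interior points where both exist, which is the case for almost every $(\sigma_0,m)$. Using two values of $c$ proves the second identity almost everywhere.

Fix $\sigma\ne0$ and put $D(m)=\Lambda(\sigma,m)-\Lambda(0,m)$. By the second identity in (18) and Step 3, $D(m)$ is a positive multiple of $\sigma e^{i\Phi(m)}$ for almost every $m$. The function $D$ is locally Lipschitz, and the first identity gives
$$
D'=(\theta-T)\,\frac{ie^{i\Phi}}{\cos\Phi}.
$$
So $D'$ is orthogonal to $D$, and $|D|$ is constant. The initial condition gives $D=\sigma$ for $m\le0$. Hence $D=\sigma e^{i\Phi}$ almost everywhere.

It follows that $\Phi$, and therefore $\mu$, has a locally Lipschitz representative. Differentiating $D=\sigma e^{i\Phi}$ gives $\theta-T=\sigma\Phi'\cos\Phi$. Since $dm/d\theta=\ell\cos\mu$, one has $\Phi'\cos\Phi=\dot\mu/\ell$. Thus $\dot\mu/\ell$ agrees almost everywhere with the Lipschitz function
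$$
u(\theta)=\frac{\theta-T(S,\zeta(0,\theta))}{S}.
$$
By continuity, for all $\sigma$ and $m$,
$$
T=\theta-\sigma u(\theta),\qquad W(\sigma,T)=W_0(\theta)+(T-\theta)\dot W_0(\theta)+\sigma e^{i\mu(\theta)}. \tag{19}
$$
These are (8) and (9).

*Step 5: The load limits.* From $D=\sigma e^{i\Phi}$ and (18), $A=e^{i\Phi(\zeta)}$ almost everywhere. Since $|A^j|\to1=|A|$, the weak convergence of $A^j$ is strong in $L^2_{\rm loc}$. Then (16) gives $B=i\lambda A$ with $\ell_1\le\lambda\le\ell_2$, so $\zeta_t=\lambda\cos\Phi(\zeta)$.

Differentiating $\theta-\sigma u(\theta)=T(\sigma,\zeta(0,\theta))$ in $\theta$ now yields $1-\sigma\dot u=\ell/\lambda$ for almost every $(\sigma,\theta)$. The left side is affine in $\sigma$, so (6) follows. Finally, (19) determines the limit uniquely, so the whole sequence converges. ∎

**Theorem 3.** *Fix $S$ and a maneuver $w_0$ in the cross-flow model. Let $E_n$ be the infimum of the wake error over all formations of $2n+1$ UAVs led by $w_0$.*

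1. *If $w_0$ is admissible, then $\displaystyle\lim_{n\to\infty}nE_n=\kappa S/2$.*
2. *If $w_0$ is not admissible, there is $c>0$ such that every formation led by $w_0$, with any $n$ and any roll rate $P$, satisfies*
$$
\varepsilon\ge c\,\max\left\{\frac1{\sqrt n},\ \frac1{1+P^2}\right\}.
$$

*Proof.* 1) Theorem 1 gives $nE_n\le\kappa S/2$. Choose formations with errors $\varepsilon_n\le E_n+n^{-2}$. Theorem 2 applies with $\delta_n=1/n$, so their chord fields $A^n$ converge weak-$*$ to $e^{i\varphi}$.

Both $d_{k-1}$ and $d_k$ are within $\varepsilon_n$ of $e^{i\mu_k}$. Therefore
$$
|A^n(\sigma+s,t)-A^n(\sigma,t)|\le2\varepsilon_n\big(n|s|/S+1\big).
$$
In the limit, the spanwise Lipschitz constant of $e^{i\varphi}$ is at most $(2/S)\liminf nE_n$. By (13), that constant equals $\kappa$.

2) Otherwise there are formations with $\varepsilon_j\min\{\sqrt{n_j},1+P_j^2\}\to0$. Theorem 2, with $\delta_j=\varepsilon_j+1/(jn_j)$, shows that $w_0$ is admissible. This is a contradiction. ∎

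**Remark 3.** If all UAVs keep the same constant altitude, the chords are real and $\varepsilon\ge\operatorname{ess\,sup}|\sin\mu|$. Banking a flat structure as a whole cannot make the error vanish either, if the roll rate is bounded and $\mu\not\equiv0$. By Theorem 2, the limit would have to curl according to (13).

**Remark 4.** For a level leader, $\ell=g/\cos\mu$ and $u=g^{-1}\frac{d}{dt}\sin\mu$. Admissibility then requires a continuous roll rate. It excludes jumps in the turn rate. It also excludes clothoid transitions, in which the turn rate has corners.

**Corollary 1.** *Let $0<\Delta\le\bar\mu$. Among admissible maneuvers with $\mu=\Delta$ for all $t\ge t_f$, and with no constraint on altitude, the least possible $t_f$ is*
$$
t_f^*=\sqrt{\frac{8S\Delta}{\ell_2-\ell_1}}.
$$

*Proof.* Use the impulse variable of (12). Let $M_f=M(t_f)$ and $\bar u=\max|u|>0$. The function $u$ vanishes at $0$ and $M_f$, and $|u'|\le\beta$. Hence
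$$
\Delta\le\bar uM_f-\frac{\bar u^2}{\beta},\qquad\int_0^{M_f}|u'|\,dM\ge2\bar u.
$$
By (12),
$$
t_f=\int_0^{M_f}\frac{dM}{\ell}\ge\frac{M_f}{\ell_2}+2S\bar u\ge\frac{\Delta}{\ell_2\bar u}+\frac{2S\ell_2\bar u}{\ell_2-\ell_1}\ge t_f^*.
$$
For equality, take $\bar u^2=\Delta(\ell_2-\ell_1)/(2S\ell_2^2)$. Let $u(M)$ be a trapezoid with height $\bar u$, slopes $\pm\beta$ and area $\Delta$. It exists because its two ramps have total area $\bar u^2/\beta=\Delta\ell_1/\ell_2<\Delta$. Set $1/\ell=1/\ell_2+S|u'|$ during the roll. Then (12) holds, and every inequality above is an equality. ∎

## VI. Three-dimensional turns

Return to the model (1) and the error (4). Let the leader $\mathbf q_0$ fly level at constant speed $V$ with bank $\mu(t)$ and load $\ell=g/\cos\mu$. Assume that these obey (3) and that $\mu=0$ for $t\le0$. The total change of heading is unrestricted. Call $\mu$ admissible if the corresponding solution of (2) is admissible. With $\theta$ given by (8), the spatial form of (9) is
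$$
\mathbf q(\sigma,t)=\mathbf q_0(\theta)+(t-\theta)\dot{\mathbf q}_0(\theta)-\frac g2(t-\theta)^2\hat{\mathbf z}+\sigma\,\mathbf e_2(\theta), \tag{20}
$$
where $\mathbf e_1,\mathbf e_2,\mathbf e_3$ denote the leader's frame.

**Theorem 4.** *For this level leader, the following statements hold.*

1. *Suppose that $\mu$ is admissible and has three bounded weak derivatives. There is a constant $C$ such that, for all large $V$ and all $n$, the trajectories $\mathbf q(kb,\cdot)$ solve (1), obey (3) up to $C/V$, and have $\varepsilon\le\kappa S/(2n)+C/V$.*
2. *Suppose that $\mu$ is not admissible, and fix $\bar a<\infty$. There is $c>0$, independent of $n$, $V$ and $P$, such that every formation that starts as a level V and obeys (1), (3) and $|a_k|\le\bar a$ has*
$$
\varepsilon+\frac1V\ge c\,\max\left\{\frac1{\sqrt n},\ \frac1{1+P^2}\right\}.
$$

*Proof.* 1) In level flight,
$$
\dot{\mathbf e}_1=-\frac{g\tan\mu}{V}\mathbf h,\qquad\dot{\mathbf e}_2=\dot\mu\,\mathbf e_3+\frac{g\sin\mu}{V}\mathbf e_1.
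$$
By (8), the partial derivative of the right side of (20) with respect to $\theta$ reduces to $\mathbf r=\sigma g\sin\mu\,\mathbf e_1/V$. With the leader's variables evaluated at $\theta$, it follows that
$$
\mathbf q_\sigma=\mathbf e_2+\theta_\sigma\mathbf r,\qquad\mathbf q_t=V\mathbf e_1+\sigma ug\,\hat{\mathbf z}+\theta_t\mathbf r.
$$
The functions $u,\theta_\sigma,\theta_t,\theta_{tt}$ are bounded. Thus, uniformly in $\sigma$ and $t$,
$$
\mathbf q_\sigma=\mathbf e_2+O(1/V),\qquad\frac{\mathbf q_t}{|\mathbf q_t|}=\mathbf e_1+O(1/V),\qquad\mathbf q_{tt}+g\hat{\mathbf z}=\theta_t\ell\,\mathbf e_3+O(1/V).
$$
Resolving the last vector along and across the velocity gives a solution of (1). Its load, bank and wing vector are within $O(1/V)$ of $\theta_t\ell$, $\mu(\theta)$ and $\mathbf e_2(\theta)$. Moreover, $|\partial_\sigma\mathbf e_2(\theta)|\le\kappa+O(1/V)$. Averaging $\mathbf q_\sigma$ over a cell, as in Theorem 1, gives the error bound.

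2) Otherwise some sequence of formations satisfies (15) with $\delta_j=\varepsilon_j+1/V_j$. The accelerations are bounded and the initial velocities are $V_j\hat{\mathbf x}$. Hence $\nu=O(1/V_j)$ on bounded intervals. By Section II, the cross-flow projections satisfy (14), and the projected leaders converge to the solution of (2) with bank $\mu$ and load $g/\cos\mu$. Theorem 2 then shows that $\mu$ is admissible, which is a contradiction. ∎

## VII. Numerical example

Take $b=9.144$ m, as in [1], with $g=9.81$ m/s², $\ell_1=0.75g$, $\ell_2=1.5g$ and $\bar\mu=30^\circ$. Let a level leader roll to $30^\circ$ according to
$$
\sin\mu(t)=\frac12\Big(\frac t{t_f}-\frac1{2\pi}\sin\frac{2\pi t}{t_f}\Big),\qquad0\le t\le t_f.
$$
Then $|u|\le1/(gt_f)$ and $|\dot u|\le\pi/(gt_f^2)$. The right side of (5) exceeds $0.23$, so the roll is admissible whenever $\pi S\le0.23\,gt_f^2$. Since $\kappa\le\ell_2\max u^2$, the wake error of (9) is at most $0.75\,b/(gt_f^2)$.

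Table I evaluates these formulas and Corollary 1. The entries are cross-flow values and omit the $O(1/V)$ terms.

**Table I. Rolling to $30^\circ$ of bank**

| Number of UAVs | 5 | 11 | 21 |
|---|---|---|---|
| Semi-span $S$ (m) | 18.3 | 45.7 | 91.4 |
| Minimum admissible roll time $t_f^*$ (s) | 3.2 | 5.1 | 7.2 |
| Chosen duration $t_f$ of the level roll (s) | 5.1 | 8.0 | 11.3 |
| Wake error of (9) in the level roll | ≤ 2.7% | ≤ 1.1% | ≤ 0.55% |
| Wake error of a horizontal structure | ≥ 50% | ≥ 50% | ≥ 50% |

The proposed references are well within the 10% tolerance already for five UAVs, the number simulated in [1].

## VIII. Conclusions

For point-mass UAVs with frozen wakes, in the high-speed limit and from a level start, condition (5) decides whether a formation of given span can follow a maneuver with wake error $O(1/n)$. When it holds, the virtual structure (9) attains the optimal leading constant and is the only possible limit of such formations. The condition also gives an exact minimum roll time, which grows as the square root of the span. For level turns, the necessity of the condition and, for smooth bank histories, the construction persist in three dimensions up to $O(1/V)$.

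One case is not settled here. If the roll rates may grow without bound, Theorem 3 gives only the lower bound $cn^{-1/2}$ for an inadmissible maneuver, and it remains open whether the error can then tend to zero. Wake descent, sideslip and wake-induced forces lie outside the model.

## References

[1] Q. Zhang and H. H. T. Liu, "Robust cooperative formation control of fixed-wing unmanned aerial vehicles," arXiv:1905.01028, 2019.

[2] Q. Zhang and H. H. T. Liu, "Aerodynamics modeling and analysis of close formation flight," *Journal of Aircraft*, vol. 54, 2017.

[3] M. A. Lewis and K.-H. Tan, "High precision formation control of mobile robots using virtual structures," *Autonomous Robots*, vol. 4, 1997.

[4] T. D. Barfoot and C. M. Clark, "Motion planning for formations of mobile robots," *Robotics and Autonomous Systems*, vol. 46, 2004.

[5] C. B. Low and Q. S. Ng, "A flexible virtual structure formation keeping control for fixed-wing UAVs," *IEEE International Conference on Control and Automation*, 2011.

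[6] H. Wang and X. Huang, "Wind-aware trajectory planning for deformable aerial formations," arXiv:2611.32184, 2026.

[7] Q. Zhang and H. H. T. Liu, "Robust nonlinear control of close formation flight," arXiv:1904.07479, 2019.

[8] J. R. Riehl, E. A. L. Hufstedler, P. Chatelain, and J. M. Hendrickx, "String stability of energy-saving aircraft formations," arXiv:2103.14954, 2021.

[9] W. Wunderlich, "Über ein abwickelbares Möbiusband," *Monatshefte für Mathematik*, vol. 66, 1962.

[10] E. L. Starostin and G. H. M. van der Heijden, "The shape of a Möbius strip," *Nature Materials*, vol. 6, 2007.

[11] P. Hartman and L. Nirenberg, "On spherical image maps whose Jacobians do not change sign," *American Journal of Mathematics*, vol. 81, 1959.

[12] M. R. Pakzad, "On the Sobolev space of isometric immersions," *Journal of Differential Geometry*, vol. 66, 2004.

[13] F. Murat, "Compacité par compensation," *Annali della Scuola Normale Superiore di Pisa*, vol. 5, 1978.

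[14] P. Constantin, W. E, and E. S. Titi, "Onsager's conjecture on the energy conservation for solutions of Euler's equation," *Communications in Mathematical Physics*, vol. 165, 1994.

[15] S. Conti, C. De Lellis, and L. Székelyhidi Jr., "$h$-principle and rigidity for $C^{1,\alpha}$ isometric embeddings," in *Nonlinear Partial Differential Equations*, Abel Symposia, vol. 7, Springer, 2012.
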